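\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The cost of giving up Fej\'er monotonicity in linesearch projection
algorithms for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Hu and Fang solve nonmonotone equilibrium problems by projecting the initial
point, rather than the current one, onto the intersection of all half-spaces found by
a linesearch. We determine what this choice costs in $\R^n$. For Lipschitz equations
with a Minty solution, projecting the current point leaves $O(\eps^{-1})$ iterations
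with residual above $\eps$. We prove that projecting the initial point leaves
$\eps^{-p_n+o(1)}$ such iterations in the worst case, where $p_2=1$, $p_3=4/3$ and
$p_{n+2}=1+p_n/2$. The upper bound rests on a theorem about arbitrary shrinking
projections, and it improves the standard exponent $2$ in every dimension. We also
show that the first $\eps$-accurate iterate can take order $\eps^{-5/4}$ iterations to
appear in $\R^3$, and that this exponent tends to $2$ with the dimension.
\end{abstract}

\section{Introduction}

Let $\R^n$, $n\ge2$, carry the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm
$\|\cdot\|$. Consider a nonempty closed convex set $C\subset\R^n$ and a bifunction
$f:\R^n\times\R^n\to\R$ vanishing on the diagonal. The equilibrium problem $EP(f,C)$
\cite{BO} asks for $x^*\in C$ with
\[ f(x^*,y)\ge0,\quad\forall y\in C, \]
and its Minty counterpart asks for $x^*\in C$ with
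\[ f(y,x^*)\le0,\quad\forall y\in C. \]
We write $S_E$ and $S_M$ for the two solution sets. The choice $f(x,y)=\ip{F(x)}{y-x}$
gives the variational inequality $VI(F,C)$, which for $C=\R^n$ is the equation $F(x)=0$.

Several projection methods replace monotonicity by the assumption $S_M\ne\emptyset$.
A linesearch separates the current point from $S_M$ by a half-space, and these
half-spaces are accumulated. Ye and He \cite{YH} and Dinh and Kim \cite{DK} project the
current point onto the resulting set, which makes the iterates Fej\'er monotone. Deng,
Hu and Fang \cite{DHF}, building on \cite{BD,SVN}, project the initial point. This
anchoring goes back to Haugazeau \cite{Hau} and to the shrinking projection method of
Takahashi, Takeuchi and Kubota \cite{TTK}. It gives up Fej\'er monotonicity and yields
strong convergence in Hilbert spaces. In most of the finite-dimensional experiments of
\cite{DHF}, the anchored algorithm also needs fewer iterations.

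The standard complexity bound under the Minty condition is $O(\eps^{-2})$; see Dang and
Lan \cite{DL} for extragradient methods. For anchored methods the exponent $2$ comes from
the square summability of the steps, proved in \cite{DHF}. More is known in fixed
dimension for other methods. Successive projections of the current point onto nested
convex sets have finite length, by the theory of self-contracted curves
\cite{MP,DDDL,BoD}. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} obtain a bound
polynomial in $n$ and $\log(1/\eps)$ with an ellipsoid method. Neither argument applies to
anchored projections. Pang \cite{Pang} gives slowly converging examples for Haugazeau's
algorithm, which does not retain all the half-spaces. For the anchored method with all
half-spaces retained, we know of no earlier residual bound with exponent below $2$ when
$n\ge3$, and of no lower bound separating it from the Fej\'er version.

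This leads to our question: \emph{what does projecting the initial point cost in a space of
given dimension?} We measure accuracy by the residual $r_k=\|x^k-y^k\|$ used in a stopping
test of \cite{DHF}. Let $\mathcal N(\eps)$ be the number of iterations with $r_k>\eps$, and
let $\mathcal T(\eps)\le\mathcal N(\eps)$ be the number of those not preceded by an iteration
with $r_k\le\eps$. For Lipschitz equations with a Minty solution, we prove that the
worst-case value of $\mathcal N(\eps)$ is $\eps^{-p_n+o(1)}$, where
\begin{equation}\label{pn}
p_2=1,\qquad p_3=\tfrac43,\qquad p_{n+2}=1+\tfrac12p_n .
\end{equation}
We also bound the worst-case value of $\mathcal T(\eps)$ below by a multiple of $\eps^{-q_n}$.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$n$ & 2&3&4&5&6&7&$n\to\infty$\\
\midrule
Fej\'er version, upper bound for $\mathcal N$ &1&1&1&1&1&1&1\\
Anchored, exact exponent $p_n$ of $\mathcal N$ &1&4/3&3/2&5/3&7/4&11/6&2\\
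Anchored, lower bound $q_n$ for $\mathcal T$ &1&5/4&4/3&7/5&10/7&3/2&2\\
\bottomrule
\end{tabular}
\end{center}
Thus anchoring leaves the exponent at $1$ in the plane and costs a power of $1/\eps$ in every
higher dimension. For general equilibrium problems satisfying a Lipschitz-type condition, we
obtain the upper exponent $2p_n$ in place of the $4$ given by square summability.

Section~\ref{s2} collects the tools we need. Section~\ref{s3} recalls the algorithm and proves
the upper bounds. Section~\ref{s4} constructs the examples that give the lower bounds, and
Section~\ref{s5} states what remains open.

\section{Preliminaries}\label{s2}

We write $P_D$ for the projection onto a nonempty closed convex set $D$, $d(\cdot,D)$ for the
distance to a set $D$, $B(x,r)$ for an open ball, and $\hat x=x/\|x\|$. The notation
$A\lesssim A'$ means $A\le cA'$, where $c$ depends only on the dimension and on any exponent
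that has been fixed. We write $A\asymp A'$ if $A\lesssim A'\lesssim A$.

\begin{lemma}[See \cite{BC}]\label{proj}
(i) If $z=P_D(x)$ and $y\in D$, then $\ip{z-x}{y-z}\ge0$ and
$\|y-z\|^2\le\|y-x\|^2-\|z-x\|^2$.

(ii) A point of a polyhedron $D=\bigcap_i\{x:\ip{\nu^i}{x}\ge c_i\}$ equals $P_D(0)$ if and only
if it is a nonnegative combination of the normals $\nu^i$ active at that point.
\end{lemma}

\begin{lemma}[John \cite{John}]\label{john}
For every convex body $\Omega\subset\R^l$ there are a point $v$ and an ellipsoid $E$ centered at
$0$ such that $v+E\subset\Omega\subset v+lE$.
\end{lemma}

\begin{lemma}[Tur\'an; see \cite{AS}]\label{turan}
A graph with $V\ge1$ vertices and $E$ edges has an independent set of size at least $V^2/(V+2E)$.
\end{lemma}

\begin{lemma}[Hilbert \cite{Hil}]\label{hilbert}
Let $w=2^J$. The grid $\{0,\dots,w-1\}^2$ has an enumeration $\zeta_0,\dots,\zeta_{w^2-1}$ in which
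consecutive points are adjacent and, for $0\le r\le J$, the points with a given value of
$\lfloor i/4^r\rfloor$ fill a dyadic square of side $2^r$. Consequently
$\|\zeta_j-\zeta_i\|^2\lesssim|j-i|$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.3]{DDDL}; see also \cite{BoD}}]\label{self}
If a sequence in $\R^n$ satisfies $\|x^j-x^l\|\le\|x^i-x^l\|$ whenever $i\le j\le l$, then
$\sum_k\|x^{k+1}-x^k\|\lesssim\operatorname{diam}\{x^k\}$.
\end{lemma}

We use the following assumptions.
\begin{itemize}
\item[(A1)] $f(x,\cdot)$ is convex on $\R^n$ for every $x$.
\item[(A2)] $f$ is continuous.
\item[(A3)] $S_M\ne\emptyset$.
\item[(A4)] There is $L>0$ with $f(x,z)+f(z,y)\le f(x,y)+L\|x-z\|\|z-y\|$ for all $x,y,z\in C$.
\end{itemize}

\begin{remark}
(A1)--(A3) are the assumptions of \cite{DHF}, stated for a bifunction defined on the whole space.
(A4) serves only to convert geometric estimates into residual estimates. It holds for $VI(F,C)$
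when $F$ is $L$-Lipschitz, and it is unaffected by adding a term $c(y)-c(x)$ to $f$. In particular,
it holds for the electricity market model of \cite[Example 1]{DHF}.
\end{remark}

\section{Complexity of the Algorithm for Nonmonotone $EP(f,C)$}\label{s3}

We first recall the algorithm of Deng, Hu and Fang. The symbol $\partial_2$ denotes the
subdifferential in the second variable.

\medskip\noindent\textbf{Algorithm 1} (\cite{DHF})\\
\textbf{Step 0}\ \ Fix $x^0\in C$, $\theta,\delta\in(0,1)$ and
$\{\beta_k\}\subset[\breve\beta,\hat\beta]\subset(0,\infty)$. Put $k=0$.\\
\textbf{Step 1}\ \ Let $y^k$ minimize $f(x^k,y)+\frac{\beta_k}2\|y-x^k\|^2$ over $y\in C$, and put
$r_k=\|x^k-y^k\|$. Stop if $r_k=0$.\\
\textbf{Step 2}\ \ Let $\theta_k$ be the largest of $\theta,\theta^2,\dots$ for which
$z^k=x^k+\theta_k(y^k-x^k)$ satisfies $f(z^k,y^k)\le-\frac{\delta\beta_k}2r_k^2$. Stop if
$0\in\partial_2f(z^k,z^k)$.\\
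\textbf{Step 3}\ \ Choose $g^k\in\partial_2f(z^k,z^k)$ and put
\[ H_k=\{x:\ip{g^k}{x-z^k}\le0\},\quad \tilde H_k=\bigcap_{j\le k}H_j,\quad
W(x^k)=\{x:\ip{x-x^k}{x^0-x^k}\le0\}. \]
\textbf{Step 4}\ \ Put $x^{k+1}=P_{C\cap\tilde H_k\cap W(x^k)}(x^0)$, increase $k$ by one and return
to Step 1.
\medskip

Set $C_0=C$, $C_{k+1}=C\cap\tilde H_k$ and $R=d(x^0,S_M)$. We call $d_k=d(x^k,H_k)$ the \emph{depth}
of the $k$th cut. Under (A1)--(A3), it is shown in \cite[Section 3]{DHF} that the algorithm is well
defined, that $S_M\subset C_k$, that $\{z^k\}$ is bounded, and that
\begin{equation}\label{opt}
f(x^k,y)\ge f(x^k,y^k)+\beta_k\ip{x^k-y^k}{y-y^k},\quad\forall y\in C.
\end{equation}
Since $\|g^k\|\le\max_{\|u\|\le1}f(z^k,z^k+u)$, the number $\Gamma=\sup_k\|g^k\|$ is finite. If
$x^k=P_{C_k}(x^0)$, then $C_k\subset W(x^k)$ by Lemma~\ref{proj}. Hence, by induction,
\begin{equation}\label{shrink}
x^k=P_{C_k}(x^0),\qquad\|x^k-x^0\|\le R\qquad\text{for all }k.
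\end{equation}

\begin{lemma}\label{depth}
Under (A1)--(A4), there is $c_0>0$, depending only on $\theta,\delta,\breve\beta,L$, such that
$d_k\ge c_0r_k^2/\|g^k\|$. For $VI(F,\R^n)$ with $F$ being $L$-Lipschitz,
$d_k\ge c_0r_k/(\hat\beta+L)$.
\end{lemma}

\begin{proof}
Let $z=x^k+t(y^k-x^k)$ with $0<t<1$. By (A4) and \eqref{opt},
$f(z,y^k)\le-(1-t)(\beta_k-Lt)r_k^2$. The test in Step 2 therefore holds for
$t\le t_0=\min\{1/4,\breve\beta/(3L)\}$, so $\theta_k\ge\theta t_0$. The subgradient inequality gives
\[ \ip{g^k}{x^k-z^k}=\frac{\theta_k}{1-\theta_k}\ip{g^k}{z^k-y^k}
\ge-\theta_kf(z^k,y^k)\ge\tfrac12\theta t_0\delta\breve\beta\,r_k^2 . \]
This proves the first assertion. For the second, $g^k=F(z^k)$ and $F(x^k)=\beta_k(x^k-y^k)$, so
$\|g^k\|\le(\hat\beta+L)r_k$.
\end{proof}

\begin{remark}\label{fejer}
The \emph{Fej\'er version} of Algorithm 1 uses $x^{k+1}=P_{C_{k+1}}(x^k)$ in Step 4, as in
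\cite{YH,DK}. Its iterates stay within distance $R$ of $P_{S_M}(x^0)$. They satisfy the hypothesis of
Lemma~\ref{self}, because $x^l\in C_{k+1}$ for $l>k$. Hence $\sum_kd_k\lesssim R$. Lemma~\ref{depth}
does not involve Step 4, so this version has $\mathcal N(\eps)=O(1+R/\eps)$ on Lipschitz equations.
\end{remark}

For Algorithm 1, Lemma~\ref{proj} says that the iterates are $\frac12$-H\"older with respect to the
``time'' $\|x^k-x^0\|^2$. Moreover, each iterate is separated from all later ones by its cut. The next
definition isolates these two properties.

\begin{definition}
Points $a_1,\dots,a_N\in\R^m$ form an \emph{$M$-chain} if there are vectors $b_k$ with $\|b_k\|\le1$
and times $t_1\le\dots\le t_N\le t_1+M^2$ such that
\[ \ip{b_k}{a_j-a_k}\ge1,\qquad\|a_j-a_k\|^2\le t_j-t_k\qquad(k<j). \]
The largest possible $N$ is denoted by $N_m(M)$.
\end{definition}

Subsequences of $M$-chains are $M$-chains, $N_m(M)\le1+M^2$, and $N_1(M)\le1+M$. If instead
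$\|b_k\|\le b$ and $\ip{b_k}{a_j-a_k}\ge\mu$, then rescaling gives $N\le N_m(bM/\mu)$. Put
$\gamma_m=p_{m+1}$, so that $\gamma_1=1$, $\gamma_2=4/3$ and $\gamma_{m+2}=1+\gamma_m/2$.

The main estimate follows from a dichotomy. If the sets of separating normals are large, many of them
meet one subspace, and we lower the dimension. If they are small, the chain is locally almost planar,
and we extract a long subchain with a much larger margin. Comparing a cap with its set of normals is a
familiar device in polytope approximation \cite{Dud,AFM}.

\begin{proposition}\label{upper}
If $m\ge1$ and $\gamma>\gamma_m$, then $N_m(M)\lesssim M^\gamma$ for $M\ge1$.
\end{proposition}

\begin{proof}
We shall prove, for $M\ge2$ and $K\ge1$, that
\begin{align}
N_2(M)&\lesssim\log^2M\,\big[K\,N_2(3M/K)+K^{1/3}M^{4/3}\big],\label{rec2}\\
N_m(M)&\lesssim\log^2M\,\big[K^{3/2}N_m(3M/K)+M\sqrt{K\,N_{m-2}(18mM)}\,\big],\quad m\ge3.\label{recm}
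\end{align}
These inequalities suffice. Indeed, let $\bar\gamma_m=\limsup_{M\to\infty}\log N_m(M)/\log M\le2$, and
take $K=M^\eta$ with $0<\eta<1$. Then \eqref{recm} gives
\[ \bar\gamma_m\le\max\big\{\tfrac32\eta+(1-\eta)\bar\gamma_m,\ 1+\tfrac12(\eta+\bar\gamma_{m-2})\big\}. \]
If $\bar\gamma_m>3/2$, the first entry is less than $\bar\gamma_m$. Letting $\eta\to0$, we obtain
$\bar\gamma_m\le\max\{3/2,1+\bar\gamma_{m-2}/2\}$. In the same way, \eqref{rec2} gives
$\bar\gamma_2\le4/3$. Since $\bar\gamma_1\le1$, induction yields $\bar\gamma_m\le\gamma_m$.

\smallskip\noindent\emph{(a) Choosing central normals.}
Consider an $M$-chain of length $N$ in $\R^m$, $m\ge2$. After keeping a fixed fraction of its points and
rotating, we may assume that every $b_k$ makes an angle at most $\pi/4$ with the last coordinate vector.
Write $a_k=(u_k,s_k)\in\R^{m-1}\times\R$ and define
\[ \mu_{kj}(v)=s_j-s_k-\ip{v}{u_j-u_k},\qquad
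\Omega_k=\{v:\|v\|\le2,\ \mu_{kj}(v)\ge0\ \ \forall j>k\}. \]
There is $v_k^0$ with $\|v_k^0\|\le1$ and $\mu_{kj}(v_k^0)\ge1$ for all $j>k$. Thus
$\Omega_k\supset B(v_k^0,1/M)$. By Lemma~\ref{john}, choose $v_k$ and $E_k$ with
$v_k+E_k\subset\Omega_k\subset v_k+(m-1)E_k$. Let $h_k$ be the support function of $E_k$, which is a
norm, and abbreviate $\mu_{kj}=\mu_{kj}(v_k)$.

Let $k<j$. Since $\mu_{kj}(\cdot)\ge0$ on $v_k+E_k$, we have $h_k(u_j-u_k)\le\mu_{kj}$. Hence
$\mu_{kj}(\cdot)\le m\mu_{kj}$ on $\Omega_k$. Evaluating at $v_k^0$, we get
\begin{equation}\label{A}
\mu_{kj}\ge1/m,\qquad h_k(u_j-u_k)\le\mu_{kj}.
\end{equation}
For $v\in\Omega_k$ and $i>j$ we have $\mu_{ji}(v)=\mu_{ki}(v)-\mu_{kj}(v)\ge-m\mu_{kj}$, whereas
$\mu_{ji}(v_j)\ge1/m$. Therefore $v_j+(v-v_j)/(1+m^2\mu_{kj})\in\Omega_j$. As
$(m-1)(1+m^2\mu_{kj})\le m^3\mu_{kj}$, it follows that $v_k-v_j+E_k\subset m^3\mu_{kj}E_j$. In terms of
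support functions,
\begin{equation}\label{B}
|\ip{v_j-v_k}{u}|+h_k(u)\le m^3\mu_{kj}\,h_j(u),\quad\forall u\in\R^{m-1}.
\end{equation}

All semiaxes of $E_k$ lie in $[1/(mM),2]$. By the pigeonhole principle, there are an index set $\Sigma$
with $|\Sigma|\gtrsim N/\log^2M$, numbers $\omega_1\ge\omega_2$, and orthonormal vectors $e_1,e_2$ with the
following property. For $k\in\Sigma$ and $i=1,2$, the $i$th longest semiaxis of $E_k$ has length in
$[\omega_i,2\omega_i]$ and a unit direction within $1/10$ of $e_i$. When $m=2$ there is only one semiaxis,
and we put $\omega_2=\omega_1$. From now on all indices belong to $\Sigma$; the $v_k$ and $E_k$ are not
recomputed.

\smallskip\noindent\emph{(b) Lowering the dimension.}
Let $m\ge3$. The projection of $v_k+\frac12E_k$ onto $\operatorname{span}\{e_1,e_2\}$ has area
$\gtrsim\omega_1\omega_2$ and lies in the disc of radius $2$. So some $\bar v$ belongs to
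$\gtrsim\omega_1\omega_2|\Sigma|$ of these projections. For each corresponding $k$, choose a point
$\bar v+v_k'\in v_k+\frac12E_k$ with $v_k'\perp e_1,e_2$. By \eqref{A}, $\mu_{kj}(\bar v+v_k')\ge1/(2m)$ for
$j>k$. Let $u_k'$ be the component of $u_k$ orthogonal to $e_1,e_2$. The points
$(u_k',s_k-\ip{\bar v}{u_k})\in\R^{m-2}$ are images of the $a_k$ under a linear map of norm at most $3$. The
vectors $(-v_k',1)$ have norm at most $3$ and separate these points with margin $1/(2m)$. For $m=2$, the same
argument applies with $e_1$ alone and gives a chain in $\R$. Thus
\begin{equation}\label{slice}
\omega_1\omega_2|\Sigma|\lesssim N_{m-2}(18mM)\quad(m\ge3),\qquad\omega_1|\Sigma|\lesssim M\quad(m=2).
\end{equation}

\smallskip\noindent\emph{(c) Two counting estimates.}
Put $\rho=1/(24m^3\omega_2)$, and divide $\Sigma$ into blocks according to the value of
$\lfloor(t_k-t_1)/\rho^2\rfloor$. Fix a block $Q$ and one of its points $u_Q\in\{u_k:k\in Q\}$. For
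$k\in\Sigma$, define
\[ u(\tau)=u_Q+\tau e_1/\omega_1,\qquad\ell_k(\tau)=s_k+\ip{v_k}{u(\tau)-u_k}, \]
and let $\alpha_k$ be the slope of $\ell_k$. For $k\in Q$, choose $\tau_k$ so that $u(\tau_k)-u_k$ is
orthogonal to the longest semiaxis of $E_k$. Since $\|u_k-u_Q\|\le\rho$, we have $|\tau_k|\le2\rho\omega_1$
and $\|u(\tau_k)-u_k\|\le3\rho$. Also,
\begin{equation}\label{C}
h_k(u(\tau_k)-u_k)\le6\omega_2\rho=\frac1{4m^3},\qquad\frac12\le h_k(e_1/\omega_1)\le2 .
\end{equation}
Now $\ell_j(\tau)-\ell_k(\tau)=\mu_{kj}+\ip{v_j-v_k}{u(\tau)-u_j}$. For $j\in Q$ and any $k<j$,
\eqref{B} and \eqref{C} therefore give
\begin{equation}\label{P}
\tfrac12\mu_{kj}\le\ell_j(\tau)-\ell_k(\tau)\le\tfrac32\mu_{kj}\qquad\text{if }|\tau-\tau_j|\le1/(8m^3).
\end{equation}
If also $k\in Q$, then \eqref{A}, \eqref{B} and \eqref{C} give
\[ \tfrac12|\tau_j-\tau_k|\le h_k(u(\tau_j)-u_j)+h_k(u_j-u_k)+h_k(u_k-u(\tau_k))\le\tfrac32\mu_{kj}. \]
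Put $\ell_k^*(\alpha)=\ell_k(\tau_k)-\alpha\tau_k$. Then
$\ell_j^*(\alpha)-\ell_k^*(\alpha)=(\ell_j-\ell_k)(\tau_j)+(\alpha_k-\alpha)(\tau_j-\tau_k)$. So for $k<j$ in $Q$,
\begin{equation}\label{D}
\tfrac14\mu_{kj}\le\ell_j^*(\alpha)-\ell_k^*(\alpha)\le\tfrac74\mu_{kj}\qquad\text{if }|\alpha-\alpha_k|\le1/12.
\end{equation}

Call $(k,j)$ a \emph{conflict} if $k<j$ and $\mu_{kj}<K$. For every interval $U$ of length $|U|$, the following
estimates hold.
\begin{itemize}
\item[(C1)] Given a nonempty $I\subset\Sigma$, there are $\lesssim K(1+|U|)$ indices $j\in Q$ such that
$j>\max I$, $\tau_j\in U$, and $(k,j)$ is a conflict for some $k\in I$.
\item[(C2)] Given $j\in Q$, there are $\lesssim K(1+|U|)$ conflicts $(k,j)$ with $k\in Q$ and $\alpha_k\in U$.
\end{itemize}
By subdivision, it suffices to prove them when $|U|\le1/(8m^3)$. For (C1), fix $\tau\in U$. By \eqref{P}, the
relevant numbers $\ell_j(\tau)$ are $1/(2m)$ apart and exceed $\max_{k\in I}\ell_k(\tau)$ by an amount in
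$[0,3K/2]$. For (C2), fix $\alpha\in U$. By \eqref{D}, the relevant numbers $\ell_k^*(\alpha)$ are $1/(4m)$ apart
and lie within $7K/4$ of $\ell_j^*(\alpha)$.

\smallskip\noindent\emph{(d) Conflicts inside a block.}
We claim that $Q$ contains $\lesssim K^{3/2}|Q|$ conflicts. Call a conflict $(k,j)$ in $Q$ \emph{inner} if there
are conflicts $(k,j')$ and $(k,j'')$ in $Q$ with
\[ \tau_{j'}\le\tau_j-\sqrt K,\qquad\tau_{j''}\ge\tau_j+\sqrt K . \]
For fixed $k$, the conflicts that are not inner have $\tau_j$ in two intervals of length $\sqrt K$. By (C1) with
$I=\{k\}$, they number $\lesssim K^{3/2}$.

For fixed $j$, let $k$ be the largest index such that $(k,j)$ is inner, if there is one. Consider any conflict
$(i,j)$ with $i<k$. By \eqref{P}, the affine function $\ell_k-\ell_i$ is at most $3K/2$ at $\tau_j$, because it
equals $(\ell_j-\ell_i)-(\ell_j-\ell_k)$. Similarly, it is at least $-3K/2$ at $\tau_{j'}$ and at $\tau_{j''}$.
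Hence $|\alpha_k-\alpha_i|\le3\sqrt K$. By (C2), there are $\lesssim K^{3/2}$ inner conflicts with second index $j$.
This proves the claim.

If $m=2$, then $|\tau_j|\lesssim1$, and (C1) gives the better bound $\lesssim K|Q|$.

\smallskip\noindent\emph{(e) The dichotomy.}
Call $j$ \emph{shallow} if it is in conflict with an index from an earlier block. At most $M^2/\rho^2$ blocks have a
predecessor. Apply (C1) to each of them, with $I$ the union of the earlier blocks. The number of shallow indices is
then
\[ \lesssim(M^2/\rho^2)K(1+\rho\omega_1)\lesssim K\omega_1\omega_2M^2 . \]
If at least half of $\Sigma$ is shallow, this estimate and \eqref{slice} give
$|\Sigma|^2\lesssim KM^2N_{m-2}(18mM)$ for $m\ge3$, and $|\Sigma|^3\lesssim KM^4$ for $m=2$.

Otherwise, delete the shallow indices. All remaining conflicts lie inside blocks. By (d) and Lemma~\ref{turan},
there is a conflict-free set of size $\gtrsim|\Sigma|/K^{3/2}$, and of size $\gtrsim|\Sigma|/K$ if $m=2$. On this set
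the vectors $(-v_k,1)$, of norm at most $3$, give margin $K$. Its size is therefore at most $N_m(3M/K)$. The two cases
together prove \eqref{rec2} and \eqref{recm}.
\end{proof}

Anchored iterates have one further property: the radial direction also separates each iterate, weakly, from the
later ones. This saves one dimension.

\begin{theorem}\label{nested}
Let $C_0\supset C_1\supset\cdots$ be any nonempty closed convex subsets of $\R^n$, and let $\{x^k\}$ satisfy
\eqref{shrink}. For every $p>p_n$ and $\eps>0$,
\[ \#\{k:d(x^k,C_{k+1})\ge\eps\}\lesssim(R/\eps)^p,\qquad\sum_kd(x^k,C_{k+1})^p\lesssim R^p . \]
\end{theorem}

\begin{proof}
All these distances are at most $R$. The second estimate thus follows from the first, used with a smaller exponent,
by dyadic summation. For the first, normalize so that $x^0=0$, $\eps=1$ and $R=M\ge1$. Put $R_k=\|x^k\|$.
Lemma~\ref{proj} gives
\begin{equation}\label{rad}
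\ip{x^k}{x^j-x^k}\ge0,\qquad\|x^j-x^k\|^2\le R_j^2-R_k^2\qquad(k<j).
\end{equation}
In particular, only finitely many indices are being counted, and all but the first have $R_k\ge1$. Discard the first.

For each remaining $k$, choose a unit vector $\nu_k$ with $\ip{\nu_k}{x-x^k}\ge1$ on $C_{k+1}$. Let $w_k$ be its
component orthogonal to $x^k$. For $0\le\tau\le1$, the vector $\hat x^k+\tau w_k$ is $\tau\nu_k$ plus a nonnegative
multiple of $\hat x^k$. Hence
\begin{equation}\label{fan}
\ip{\hat x^k+\tau w_k}{x^j-x^k}\ge\tau\qquad(j>k).
\end{equation}
If $\|w_k\|\le M^{-1/2}$, then $\Delta=R_{k+1}-R_k$ satisfies $1\le\Delta+\sqrt{2\Delta}$ by \eqref{rad} and
\eqref{fan}. So $\Delta\ge1/4$, and there are at most $4M$ such indices.

Group the other indices by the conditions
\[ \alpha/2<\|w_k\|\le\alpha,\qquad(1+\alpha^2)^l\le R_k<(1+\alpha^2)^{l+1}, \]
where $\alpha\in[M^{-1/2},1]$ is a power of $2$ and $l\ge0$ is an integer. For each $\alpha$ there are
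$\lesssim\alpha^{-2}\log(2M)$ groups.

Fix a group, and let $e$ be the direction of its first point. By \eqref{rad},
$\ip{e}{\hat x^k}\ge1/(1+\alpha^2)$ in the group, so $\|\hat x^k-e\|\le\sqrt2\alpha$. For $k<j$ in the group,
$(R_j-R_k)^2\le\alpha^2(R_j^2-R_k^2)$ and
\[ |\ip{e}{x^j-x^k}|\le R_j-R_k+\sqrt2\alpha\|x^j-x^k\| . \]
Let $A$ be the linear map that fixes $e$ and multiplies $e^\perp$ by $\alpha$. It follows that
$\|Ax^j-Ax^k\|^2\le t_j-t_k$ for $t_k=7\alpha^2R_k^2$. These times span at most $(4\alpha^2M)^2$.

The vectors $b_k(\tau)=A^{-1}(\hat x^k+\tau w_k)$, $\frac12\le\tau\le1$, have norm at most $4$. By \eqref{fan}, they
satisfy $\ip{b_k(\tau)}{Ax^j-Ax^k}\ge\frac12$. Since $A^{-1}$ multiplies two-dimensional areas by at least
$1/\alpha$, the parallelogram spanned by $b_k(\frac12)$ and $b_k(1)$ has area at least $1/4$. The angle between these
vectors is therefore at least $1/64$. A uniformly random hyperplane through $0$ contains some $b_k(\tau)$ with
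probability at least $1/(64\pi)$. So one hyperplane does this for a fixed fraction of the group. Projecting the
corresponding points $Ax^k$ onto it shows that the group has size $\lesssim N_{n-1}(32\alpha^2M)$.

Take $p'\in(p_n,p)$ and apply Proposition~\ref{upper}. Since $p'>1$, the total count is
\[ \lesssim M+\sum_\alpha\alpha^{-2}\log(2M)\,(\alpha^2M)^{p'}\lesssim M^{p'}\log^2(2M)\lesssim M^p.\qedhere \]
\end{proof}

\begin{theorem}\label{main}
Let $p>p_n$. There is $c$, depending only on $n,p,\theta,\delta,\breve\beta,\hat\beta,L$, for which Algorithm 1 has
the following properties.
\begin{itemize}
\item[(i)] Under (A1)--(A4), $\mathcal N(\eps)\le1+c\,(\Gamma R/\eps^2)^p$ and $\sum_kr_k^{2p}<\infty$.
\item[(ii)] For $VI(F,\R^n)$ with $F$ being $L$-Lipschitz and $S_M\neq\emptyset$,
$\mathcal N(\eps)\le1+c\,(R/\eps)^p$ and $\sum_kr_k^p<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
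Every iteration except possibly a final one produces a cut, and $d(x^k,C_{k+1})\ge d_k$. Combine \eqref{shrink},
Lemma~\ref{depth} and Theorem~\ref{nested}.
\end{proof}

\begin{remark}
Theorem~\ref{nested} does not depend on how the sets are generated. For example, the method of \cite{TTK} for a
nonexpansive map $V$ with a fixed point may use $C_{k+1}=\{z\in C_k:\|Vx^k-z\|\le\|x^k-z\|\}$. Then
$d(x^k,C_{k+1})\ge\frac12\|x^k-Vx^k\|$, so $\sum_k\|x^k-Vx^k\|^p<\infty$ for every $p>p_n$.
\end{remark}

\section{Worst-case examples}\label{s4}

We now show that the exponent in Theorem~\ref{main}(ii) cannot be lowered. We construct long chains, lift them to
sequences of anchored projections, and find an operator on which Algorithm 1 produces those sequences.

Call an $M$-chain \emph{regular} if its times satisfy $t_{k+1}-t_k\le M$. To construct regular chains we use points
$a_k=(u_k,s_k)$, slopes $v_k$ and times $t_k$ such that, for $k<j$,
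\begin{equation}\label{graph}
\begin{gathered}
\|v_k\|\lesssim1,\qquad\mu_{kj}:=s_j-s_k-\ip{v_k}{u_j-u_k}\ge1,\\
\|a_j-a_k\|^2\lesssim t_j-t_k\lesssim M^2,\qquad t_{k+1}-t_k\lesssim M .
\end{gathered}
\end{equation}
In $\R^1$ we can take $s_k=k$ and $t_k=kM$ for $1\le k\le M$.

\begin{example}[A planar chain]\label{ex1}
Let $w=2^J\asymp M^{1/3}$ with $J\ge1$. Traverse the enumeration of Lemma~\ref{hilbert} alternately forwards and
backwards to obtain $\zeta_i$ for $0\le i<w^4$. The dyadic square property and the bound
$\|\zeta_j-\zeta_i\|^2\lesssim|j-i|$ persist. Let $c_i$ be the first coordinate of $\zeta_i$, and let $\lambda_i$ be
the number of $i'<i$ with $c_{i'}=c_i$. Put
\[ \phi_i=2\sum_{r=0}^{J-1}2^{r/2}\lfloor c_i/2^r\rfloor\le7w,\qquad
\psi_i=\sum_{r=0}^{J-1}2^r\lfloor i/4^r\rfloor\le2w^4, \]
\[ u_i=w\phi_i,\qquad s_i=\lambda_i+\phi_i^2,\qquad v_i=2\phi_i/w,\qquad t_i=w^2\psi_i . \]
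We verify \eqref{graph}. For $i<j$ we have $\mu_{ij}=\lambda_j-\lambda_i+(\phi_j-\phi_i)^2$, which is at least $1$ if
$c_i=c_j$. Otherwise, let $r$ be the highest binary position at which $c_i$ and $c_j$ differ. Each completed dyadic
square of side $2^{r+1}$ contributes equally many visits to these two columns. At any moment at most one such square
is partly traversed. Thus $\lambda_j\ge\lambda_i-2^{r+1}$. On the other hand $(\phi_j-\phi_i)^2\ge2^{r+2}$, so again
$\mu_{ij}\ge1$.

In the latter case, $\zeta_i$ and $\zeta_j$ lie in different dyadic squares of side $2^r$. Hence
\[ (\phi_j-\phi_i)^2\lesssim(c_j-c_i)^2+2^r\lesssim(j-i)+2^r\lesssim\psi_j-\psi_i . \]
In all cases $|\lambda_i-i/w|\le w$, so $(\lambda_j-\lambda_i)^2\lesssim w^2+(j-i)^2/w^2\lesssim w^2(j-i)$. These
estimates give $\|a_j-a_i\|^2\lesssim t_j-t_i$. Finally, $t_i\le2w^6$ and $t_{i+1}-t_i\le w^3$. We have obtained
\eqref{graph} in $\R^2$ with $w^4\asymp M^{4/3}$ points.
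\end{example}

\begin{example}[Adding two dimensions]\label{ex2}
Suppose that \eqref{graph} holds in $\R^m$ with $N\asymp M^{\gamma_m}$ points. Choose a power of two $w$ with
$w^4\asymp M^2/N$; then $w^4\lesssim M$. Replace the $k$th point by the $w^2$ points, indexed by $0\le i<w^2$, with
\[ u_{k,i}=(u_k,w\zeta_i),\quad s_{k,i}=s_k+\|\zeta_i\|^2,\quad v_{k,i}=(v_k,2\zeta_i/w),\quad
t_{k,i}=t_k+2w^4k+w^2i . \]
Order them lexicographically. The margin from $(k,i)$ to a later pair $(j,i')$ is
$\mu_{kj}+\|\zeta_{i'}-\zeta_i\|^2\ge1$, where $\mu_{kk}=0$. The squared distance is $\lesssim w^2(i'-i)$ if $j=k$,
and $\lesssim t_j-t_k+w^4$ if $j>k$. The new times span $\lesssim M^2+Nw^4\lesssim M^2$, and consecutive times differ
by $\lesssim M$. Thus \eqref{graph} holds in $\R^{m+2}$ with $Nw^2\asymp M\sqrt N\asymp M^{\gamma_{m+2}}$ points.
\end{example}

Rescaling the points, the times and $M$ by constants gives the following result.

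\begin{proposition}\label{lower}
For every $m\ge1$ and all large $M$, $\R^m$ contains a regular $M$-chain of length $N\asymp M^{\gamma_m}$.
\end{proposition}

In what follows, $e$ denotes the last coordinate vector of the space under consideration.

\begin{definition}
A \emph{run} of length $T\ge0$ consists of points $\xi^0=0,\xi^1,\dots,\xi^T$ and half-spaces
$G_i=\{\xi:\ip{\nu^i}{\xi-\xi^i}\ge d_i\}$, $0\le i<T$, with unit normals $\nu^i$ and depths $d_i>0$, such that
\[ \xi^{i+1}=P_{G_0\cap\dots\cap G_i}(0),\qquad\ip{\nu^i}{e}\ge\tfrac12,\qquad\|\xi^T\|\le2 . \]
It is \emph{spread} if $\xi^1=e$ and the balls $B(\xi^i,2d_i)$, $1\le i<T$, are disjoint subsets of $B(e,\frac12)$.
\end{definition}

The next lemma places the points of a chain on spheres of increasing radius, and puts a small copy of a given run in
each tangent hyperplane.

\begin{lemma}\label{lift}
Let $1/M\le\eta\le1$. Suppose that $\R^m$ contains a regular $M$-chain of length $N$, and that $\R^l$ contains a run of
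length $T$ with all depths at least $\eta$. Then $\R^{m+l}$ contains a spread run of length $N(T+2)$. Of its depths,
$N(T+1)$ are at least $10^{-7}\eta/M$, and the other $N$ are at least $10^{-8}/\max\{M,N\}$.
\end{lemma}

\begin{proof}
Every $G_i$ contains $\xi^T$, and hence contains $4e$. Extend the given run by $G_T=\{\xi:\ip e\xi\ge4\}$ and
$\xi^{T+1}=4e$. The projection property persists, and $\eta\le d_i\le6$ for $0\le i\le T$. For the chain, assume that
$a_1=0$, $t_1=0$ and $\|b_k\|=1$. Set
\[ \sigma=10^{-4},\qquad\rho=\frac\sigma{100M},\qquad\tau_k=\frac{t_k}{M^2}+\frac{k-1}{\max\{M,N\}}\in[0,2]. \]
Define $X_k=(0,\sigma a_k/M,h_k)\in\R^{l-1}\times\R^m\times\R$, where $h_k\ge1$ is determined by
$\|X_k\|^2=1+8\sigma^2\tau_k$. For $k<j$,
\[ |h_j-h_k|\le\tfrac12|h_j^2-h_k^2|\le4\sigma^2(\tau_j-\tau_k)+\sigma^2\sqrt{\tau_j-\tau_k}
\le\sigma\sqrt{\tau_j-\tau_k}. \]
Consequently $X_1=e$, $\|X_k-e\|\le2\sigma$ and, identifying $b_k$ with $(0,b_k,0)$,
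\begin{equation}\label{X}
4\|X_j-X_k\|^2\le\|X_j\|^2-\|X_k\|^2,\qquad\ip{b_k}{X_j-X_k}\ge100\rho .
\end{equation}
The first inequality implies $\ip{X_k}{X_j-X_k}\ge0$. Let $w_k$ be the normalized component of $b_k$ orthogonal to
$X_k$. Since $|\ip{b_k}{\hat X_k}|\le\sigma$, we can write $\hat X_k+w_k=c\,b_k+c'\hat X_k$ with $c\ge1$ and $c'\ge0$.
Therefore
\begin{equation}\label{W}
\ip{\hat X_k+w_k}{X_j-X_k}\ge100\rho .
\end{equation}

Let $J_k:\R^l\to X_k^\perp$ be the linear isometry that preserves the first $l-1$ coordinate vectors and sends $e$ to
$w_k$. With $\kappa_i=\eta/(4d_i)\in[\eta/24,1/4]$, put
\[ X_{k,i}=X_k+\rho J_k\xi^i,\qquad\Phi_k=\{x:\ip{\hat X_k}{x-X_k}\ge0\}, \]
\[ G_{k,i}=\{x:\ip{\hat X_k+\kappa_iJ_k\nu^i}{x-X_{k,i}}\ge\kappa_i\rho d_i\}. \]
The new run starts at $0$. For $k=1,\dots,N$ in turn, it uses the cuts $\Phi_k,G_{k,0},\dots,G_{k,T}$. We claim that
the resulting projections are $X_{k,0},X_{k,1},\dots,X_{k,T+1}$.

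First we check that each point satisfies all preceding cuts. The point $X_{k,i'}$ lies on the boundary of $\Phi_k$. It
lies in $G_{k,i}$, or on its boundary, exactly when $\xi^{i'}$ lies in $G_i$, or on its boundary. Now let $Y=X_{j,i'}$
with $j>k$. Then $\|Y\|\ge\|X_j\|$ and $\|Y-X_j\|\le4\rho$, so $\|Y-X_k\|\le2\|X_j-X_k\|$. By \eqref{X},
\[ 2\ip{X_k}{Y-X_k}=\|Y\|^2-\|X_k\|^2-\|Y-X_k\|^2\ge0, \]
that is, $Y\in\Phi_k$. Put $\lambda=\ip{\nu^i}e\in[\frac12,1]$. Using $Y\in\Phi_k$ and then \eqref{W}, we get
\begin{align*}
\ip{\hat X_k+\kappa_iJ_k\nu^i}{Y-X_{k,i}}&\ge\kappa_i\ip{\lambda\hat X_k+J_k\nu^i}{Y-X_{k,i}}\\
&\ge\kappa_i\big(\lambda\ip{\hat X_k+w_k}{X_j-X_k}-16\rho\big)\ge34\kappa_i\rho .
\end{align*}
Thus $Y\in G_{k,i}$.

Next we check optimality. By Lemma~\ref{proj}(ii), $\xi^i=\sum_{s<i}\lambda_s\nu^s$ with $\lambda_s\ge0$ supported on
the active cuts. Taking the inner product with $e$ gives $\sum_s\lambda_s\le8$. We have
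\[ X_{k,i}=\sum_{s<i}\frac{\rho\lambda_s}{\kappa_s}\big(\hat X_k+\kappa_sJ_k\nu^s\big)
+\Big(\|X_k\|-\sum_{s<i}\frac{\rho\lambda_s}{\kappa_s}\Big)\hat X_k . \]
The last coefficient is at least $1-192\rho/\eta>0$. Lemma~\ref{proj}(ii) now proves the claim.

The depth of $G_{k,i}$ is $\rho\eta/(4\sqrt{1+\kappa_i^2})\in[\rho\eta/5,\rho\eta/4]$, and the depth of $\Phi_1$ is $1$.
For $\Phi_{k+1}$, put $Y=X_{k,T+1}$ and $D=8\sigma^2(\tau_{k+1}-\tau_k)$. Its depth is
\[ \frac{D-16\rho^2+\|X_{k+1}-Y\|^2}{2\|X_{k+1}\|}\in[D/3,D], \]
because $96\rho\le\|X_{k+1}-Y\|\le\sqrt D$. Here $D/3\ge\sigma^2/\max\{M,N\}$, and regularity gives
$D\le16\sigma^2/M\le\rho/4$. This proves the asserted lower bounds on the depths.

The points $X_{k,0},\dots,X_{k,T}$ are at least $\rho\eta$ apart and at least $2\rho$ from $X_{k,T+1}$. Points with
different $k$ are at least $92\rho$ apart. The upper bounds on the depths therefore make the required balls disjoint.
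All $X_{k,i}$ lie within $2\sigma+4\rho$ of $e$, so these balls lie in $B(e,\frac12)$. Finally,
$\ip{\hat X_k}e\ge0.99$ and $\kappa_i\le1/4$, so every unit normal has last coordinate at least $1/2$.
\end{proof}

\begin{lemma}\label{real}
Fix the parameters of Algorithm 1 and put $L_0=2+6\hat\beta/(\theta(1-\theta))$. Given a spread run of length $T$ in
$\R^n$, there is an $L_0$-Lipschitz map $F:\R^n\to\R^n$ with $S_E=S_M=\{4e\}$ for $VI(F,\R^n)$, such that Algorithm 1
started at $0$ has $x^k=\xi^k$ and $r_k>d_k$ for $0\le k<T$.
\end{lemma}

\begin{proof}
Note that $\nu^0=e$ and $d_0=1$. Choose a unit vector $e'\perp e$. Put $z^0=e+e'$ and $z^k=\xi^k+d_k\nu^k$ for
$1\le k<T$. Then $z^k$ lies on the boundary of $G_k$, and $d_k\le\|z^k-\xi^k\|\le\sqrt2d_k$. The $2T$ balls
$B(\xi^k,d_k/4)$ and $B(z^k,d_k/4)$ are disjoint. Let $Z$ be the set of their centers, let $\mathbb B$ be the closed unit
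ball, and put $\chi(x)=\max\{0,1-4\|x\|\}$. Define
\begin{align*}
F(x)={}&\min\{1,d(x,Z)\}\,P_{\mathbb B}(x-4e)\\
&-\sum_{k<T}\frac{\beta_k}\theta\Big[\chi\Big(\frac{x-\xi^k}{d_k}\Big)(z^k-\xi^k)
+\frac{d_k}{1-\theta}\,\chi\Big(\frac{x-z^k}{d_k}\Big)\nu^k\Big].
\end{align*}
The first term is $2$-Lipschitz. The other terms vanish outside the disjoint balls above, and each is
$(L_0-2)$-Lipschitz. Hence $F$ is $L_0$-Lipschitz.

On the balls with $k\ge1$ we have $\|x\|\le3/2$, so $\ip{\nu^k}{4e-x}\ge1/2$. Also $\ip{z^0}{4e-x}>0$ on
$B(0,\frac14)$, and $\ip e{4e-x}>0$ on $B(z^0,\frac14)$. It follows that $\ip{F(x)}{x-4e}>0$ for every $x\ne4e$, while
$F(4e)=0$. Thus $4e\in S_M$ and $S_E=\{4e\}$. Since $F$ is continuous, $S_M\subset S_E$.

Suppose inductively that $x^k=\xi^k$ and $H_j=G_j$ for $j<k$. Then
$y^k=x^k-F(x^k)/\beta_k=x^k+(z^k-x^k)/\theta$, so $d_k/\theta\le r_k\le\sqrt2d_k/\theta$. The first trial point of the
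linesearch is $z^k$. It is accepted because
\[ \ip{F(z^k)}{y^k-z^k}=-\beta_kd_k^2/\theta^2\le-\tfrac12\beta_kr_k^2 . \]
As $F(z^k)$ is a negative multiple of $\nu^k$, we get $H_k=G_k$. By \eqref{shrink}, $x^{k+1}=\xi^{k+1}$.
\end{proof}

Define
\[ q_1=1,\qquad q_n=\max_{1\le m<n}\big\{1+(1-1/\gamma_m)\,q_{n-m}\big\}\quad(n\ge2). \]
Then $1\le q_n<2$, and $q_n\ge2-1/p_n\ge5/4$ for $n\ge3$. Moreover $q=\liminf_nq_n$ satisfies $q\ge1+(1-1/\gamma_m)q$,
that is, $q\ge\gamma_m$, for every $m$. Hence $q_n\to2$.

\begin{theorem}\label{sharp}
Fix $n\ge2$ and any admissible $\theta,\delta,\{\beta_k\}$. For all small $\eps>0$, each of the following estimates holds
for Algorithm 1, started at $0$, on some problem $VI(F,\R^n)$ with $F$ being $L_0$-Lipschitz and $S_E=S_M=\{4e\}$:
\[ \text{(i)}\quad\mathcal N(\eps)\gtrsim\eps^{-p_n};\qquad\qquad\text{(ii)}\quad\mathcal T(\eps)\gtrsim\eps^{-q_n}. \]
Consequently, for fixed $L\ge L_0$ and $R>0$, the supremum of $\mathcal N(\eps)$ over all $L$-Lipschitz equations in $\R^n$
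with $d(x^0,S_M)\le R$ is $\eps^{-p_n+o(1)}$ as $\eps\to0$.
\end{theorem}

\begin{proof}
(i) Apply Proposition~\ref{lower} and Lemma~\ref{lift} with $m=n-1$, $l=1$, $T=0$, $\eta=1$ and $M=10^{-7}/\eps$. This
gives a spread run with $\gtrsim\eps^{-p_n}$ depths at least $\eps$. Now apply Lemma~\ref{real}.

(ii) We show by induction on $n\ge1$ that, for $0<\eps\le1$, $\R^n$ contains a run with all depths at least $\eps$ and with
length $T$ satisfying $T+1\gtrsim\eps^{-q_n}$. For $n\ge2$ and small $\eps$, the run will be spread. When $\eps$ is bounded
below, the run of length $0$ suffices. For $n=1$, take $\xi^i=i\eps$ with $0\le i\le1/\eps$.

For $n\ge2$, let $m$ attain the maximum defining $q_n$. Put $M=c\,\eps^{-1/\gamma_m}$ and $\eta=M^{1-\gamma_m}\in[1/M,1]$.
Apply Lemma~\ref{lift} to the chain of Proposition~\ref{lower} and to the run in $\R^{n-m}$ with depths at least $\eta$
given by the induction hypothesis. All resulting depths are $\gtrsim M^{-\gamma_m}$, and so are at least $\eps$ if $c$ is a
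sufficiently small constant. The length is
\[ \gtrsim M^{\gamma_m}\eta^{-q_{n-m}}\asymp\eps^{-q_n}. \]
This completes the induction, and Lemma~\ref{real} gives (ii).

The last assertion follows from Theorem~\ref{main}(ii) and from (i), after replacing $F(x)$ by $(R/4)F(4x/R)$.
\end{proof}

\begin{remark}
By Remark~\ref{fejer}, the Fej\'er version reaches $r_k\le\eps$ within $O(\eps^{-1})$ iterations on the very problems of
Theorem~\ref{sharp}, using the same linesearch and parameters. For $n\ge3$, the polynomial slowdown is therefore caused by the
choice of the point being projected.
\end{remark}

\section{Conclusion}\label{s5}

For Lipschitz equations with a Minty solution, the anchored linesearch projection algorithm has $\eps^{-p_n+o(1)}$ inaccurate
iterations in the worst case, with $p_n$ given by \eqref{pn}. This is always better than the bound from square summability,
and from dimension three onward it is polynomially worse than the bound for the Fej\'er version.

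We have not determined the exact exponent of the stopping time $\mathcal T(\eps)$ for $n\ge3$; it lies between $q_n$ and $p_n$.
Nor do we claim that the exponent $2p_n$ for general bifunctions is sharp. The operators in the lower bounds depend on $\eps$
and on the parameters, and they are not required to be monotone. Whether monotonicity lowers the exponents remains open.

\begin{thebibliography}{99}\small
\bibitem{AS} N. Alon, J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational
inequalities under the Minty condition, arXiv:2504.03432.
\bibitem{AFM} S. Arya, G. D. da Fonseca, D. M. Mount, Polytope approximation and the Mahler volume, Proc. SODA 2012.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
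Springer, 2011.
\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63
(1994), 123--145.
\bibitem{BoD} A. B\"ohm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences,
arXiv:2003.04201.
\bibitem{BD} R. S. Burachik, R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities,
arXiv:1609.09569.
\bibitem{DL} C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational
inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277--310.
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the
Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211--1239.
\bibitem{DHF} L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without
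monotonicity in Hilbert spaces, arXiv:2006.04022.
\bibitem{DK} B. V. Dinh, D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space,
J. Comput. Appl. Math. 302 (2016), 106--117.
\bibitem{Dud} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10
(1974), 227--236.
\bibitem{Hau} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes},
Th\`ese, Universit\'e de Paris, 1968.
\bibitem{Hil} D. Hilbert, \"Uber die stetige Abbildung einer Linie auf ein Fl\"achenst\"uck, Math. Ann. 38 (1891), 459--460.
\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented
to R. Courant}, Interscience, 1948, 187--204.
\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38
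(1991), 211--227.
\bibitem{Pang} C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.
\bibitem{SVN} J. J. Strodiot, P. T. Vuong, T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving
non-monotone equilibrium problems in Hilbert spaces, J. Global Optim. 64 (2016), 159--178.
\bibitem{TTK} W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of
nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276--286.
\bibitem{YH} M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput.
Optim. Appl. 60 (2015), 141--150.
\end{thebibliography}

\end{document}
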